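# Lipschitz Families of Optimal Flows for M-convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Murota, and Tanaka proved that a network with convex arc costs transforms an M-convex function on a constant-parity jump system into another such function, provided the value −∞ never occurs. Their theorem concerns optimal values. This paper strengthens it to a theorem about the flows that realize those values.

We show that one finite value of the induced function suffices for M-convexity. If one demand has an optimal flow, then every feasible demand has one, and these flows can be chosen simultaneously so that the flows for demands $y$ and $y'$ differ by at most $\|y-y'\|_1$ units through each vertex. A flow of finite cost is optimal if and only if no change of at most two units through each vertex, keeping the demand, improves it. Both bounds are sharp and independent of the network. Aggregation and convolution behave in the same way. As an application, the convolution of two integer-valued M-convex functions with bounded domains in $\mathbf Z^n$, each given by an oracle and a feasible point, can be evaluated in time $5^n$ times a polynomial. Deterministic algorithms need $2^n$ oracle calls in the worst case for $n\ge 2$.

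## 1 Introduction

Jump systems were introduced by Bouchet and Cunningham [2] to unify delta-matroids, polymatroids, and degree sequences of graphs. Murota [15] defined M-convex functions on those of constant parity. Following [10], we write $\mathrm M^{\mathrm J}$-convex for this notion when it has to be distinguished from $\mathrm M^{\mathrm B}$-convexity, the older notion on base polyhedra [14].

Kobayashi, Murota, and Tanaka [10] proved that $\mathrm M^{\mathrm J}$-convexity survives aggregation, convolution, and transformation by networks. Their theorem was later extended to linking systems [9] and to jump $\mathrm M^\natural$-convex functions [16]. Each of these operations is defined by an infimum. The closure theorems of [10, 16] assume that this infimum is never $-\infty$, and they do not describe the points at which it is attained.

In special cases these points are well understood (see Table 1). For $\mathrm M^{\mathrm B}$-convex functions, optimal flows are governed by negative cycles and augmenting paths [14]. For $b$-matchings, alternating walks show that replacing $b$ by $b'$ moves an optimum by at most $\|b-b'\|_1$ on each edge [17, Chapter 31]. Strongly base orderable jump systems also admit decompositions into steps that can be applied independently [8, 11]. General $\mathrm M^{\mathrm J}$-convex functions do not, since not every matroid is strongly base orderable.

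**Table 1: Local descriptions of optimal solutions.**

| Objective | Constraints | Result |
|---|---|---|
| $\mathrm M^{\mathrm B}$-convex | network | cycles and paths [14] |
| linear | $b$-matching | sensitivity [17] |
| $\mathrm M^{\mathrm J}$-convex | one component sum | optimality criterion [15], extending [1] |
| $\mathrm M^{\mathrm J}$-convex | one parity class | optimality criterion [12] |
| $\mathrm M^{\mathrm J}$-convex | any network or partition | optimality criterion and sensitivity (this paper) |

Two further lines of work are related. Eisenbrand, Rohwedder, and Węgrzycki [4] prove sensitivity bounds for matroids under general linear constraints; these bounds grow with the number of constraints. Shao and Xu [18] study a valuated jump system intersected with a product of one-dimensional jump systems, and bound the number of parity intervals that an optimum crosses when one value is forbidden.

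Our first result (Theorem 4) is a substitute for alternating walks. Given a partition of the variables, the difference of two points in the domain of an $\mathrm M^{\mathrm J}$-convex function is a nonnegative real combination of feasible moves. Each move adds at most two units and removes at most two units in every block, and the combination respects costs.

The second and main result (Theorem 10) strengthens the network theorem [10, Theorem 14] in both its hypothesis and its conclusion. A single finite value makes the induced function $\mathrm M^{\mathrm J}$-convex. A single optimal flow extends to a 1-Lipschitz family of optimal flows, one for each feasible demand. Optimality can be tested by changes of two units per vertex. The corresponding statements for aggregation and convolution are Theorems 5 and 8 and Corollary 9. They contain the optimality criteria of [15] and [12] listed in the table.

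The third result (Theorem 12) is an algorithm for evaluating aggregations of integer-valued functions with bounded domains. For the convolution of two such functions in $n$ variables its running time is $5^n$ times a polynomial, and exponential dependence on $n$ is unavoidable in the oracle model.

We comment on the method. The aggregation theorem of [10] is used as a tool and is not reproved. We pass to an extreme ray of a cone of feasible moves, where a perturbed problem has exactly two minimizers. Aggregation then reduces the comparison of these minimizers to a problem in two variables. Configurations with exactly two optimizers underlie the definitions of valuated delta-matroids in [3] and valuated jump systems in [18], and Liu [12] also uses the closure theorem to lower the dimension.

## 2 Definitions and Exchange Axioms

Let $V$ be a finite set. For $x\in\mathbf Z^V$ and $U\subseteq V$, put $x(U)=\sum_{v\in U}x(v)$. We write $\chi_v$ for the unit vector of $v$, and $[x,y]$ for the smallest integer box containing $x$ and $y$. A vector $s=\pm\chi_v$ with $x+s\in[x,y]$ is an *$(x,y)$-increment*. For a number $\alpha$, put $\alpha^\pm=\max(\pm\alpha,0)$.

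A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is called *M-convex* in this paper if it has the following property.

**($\mathrm M^{\mathrm J}$-EXC)** Whenever $x,y\in\operatorname{dom}f$ and $s$ is an $(x,y)$-increment, some $(x+s,y)$-increment $t$ satisfies
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

A set is a *constant-parity jump system* if its indicator function (zero on the set, $+\infty$ elsewhere) is M-convex. By a theorem of Geelen (see [15]), for a nonempty set $J$ whose component sums have one parity, it is enough to find $t$ with $x+s+t\in J$.

The effective domain of an M-convex function is a constant-parity jump system. So is its set of minimizers, if nonempty. Two points of such a system at $\ell_1$-distance $D$ are joined within the system by $D/2$ steps of $\ell_1$-length two.

We recall the criterion that Theorem 5 will extend.

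**Theorem 1** ([15]). *Let $f$ be M-convex and $x\in\operatorname{dom}f$. Then $x$ minimizes $f$ on $\{u\mid u(V)=x(V)\}$ if and only if it does so among the points of this set with $\|u-x\|_1\le4$.*

## 3 Basic Operations

A function $\phi:\mathbf Z\to\mathbf R\cup\{+\infty\}$ is *convex* if $\phi(k)+\phi(l)\ge\phi(k+1)+\phi(l-1)$ for all $k<l$. A sum of such functions of the individual coordinates is *separable convex*. We use the following known facts without further mention.

**Lemma 2** (see [10, Sections 3 and 5]). *Translation, changing the signs of coordinates, fixing coordinates, taking direct sums, and adding a separable convex function preserve M-convexity, as long as the effective domain stays nonempty.*

In particular, we may add a linear function or restrict to a box.

Let $\pi=(V_1,\dots,V_n)$ be a partition of $V$. Empty blocks are allowed; they only contribute coordinates fixed at zero. Put $\pi(x)=(x(V_1),\dots,x(V_n))$, and call $\{x\mid\pi(x)=y\}$ the *fiber* of $y$. The *aggregation* of $f$ is
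$$\tilde f(y)=\inf\{f(x)\mid \pi(x)=y\}\qquad(y\in\mathbf Z^n).$$

**Theorem 3** ([10, Theorem 11]). *If $f$ is M-convex and $\tilde f>-\infty$ everywhere, then $\tilde f$ is M-convex.*

Applied to an indicator function, this shows that $\pi(\operatorname{dom}f)$ is always a constant-parity jump system.

## 4 Aggregation and Convolution

Throughout this section, $f$ is M-convex and $\pi$ has $n$ blocks. A point of $\operatorname{dom}f$ is *$\pi$-optimal* if it minimizes $f$ on its fiber. We measure changes by the norm
$$\|d\|_\pi=\max_{i}\ \max_{U\subseteq V_i}|d(U)|.$$
Thus $\|d\|_\pi\le k$ means that, in every block, the positive entries of $d$ sum to at most $k$ and the negative entries sum to at least $-k$. We have
$$\|d\|_\infty\le\|d\|_\pi,\qquad \|d\|_1\le 2n\|d\|_\pi. \tag{1}$$

All our results rest on the following decomposition, whose proof is postponed to Section 7.

**Theorem 4.** *For distinct $x,x'\in\operatorname{dom}f$, there are points $u_1,\dots,u_m\in\operatorname{dom}f\cap[x,x']$ and real numbers $\lambda_1,\dots,\lambda_m>0$ such that*
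$$\|u_j-x\|_\pi\le2,\qquad \pi(u_j)\in[\pi(x),\pi(x')],\qquad \|\pi(u_j)-\pi(x)\|_1\le2 \tag{2}$$
*for every $j$, and*
$$x'-x=\sum_j\lambda_j(u_j-x),\qquad f(x')-f(x)\ge\sum_j\lambda_j\bigl(f(u_j)-f(x)\bigr). \tag{3}$$

**Theorem 5.** *A point $x\in\operatorname{dom}f$ is $\pi$-optimal if and only if $f(x)\le f(u)$ for all $u$ with $\pi(u)=\pi(x)$ and $\|u-x\|_\pi\le2$.*

*Proof.* Necessity is clear. Suppose that $\pi(x')=\pi(x)$ and $f(x')<f(x)$. By (2), all the points $u_j$ lie in the fiber of $x$. By (3), one of them has $f(u_j)<f(x)$. ∎

For $n=1$ this is exactly Theorem 1. We next compare different fibers.

**Lemma 6.** *Let $x$ be $\pi$-optimal and let $y'\in\pi(\operatorname{dom}f)$. Then the fiber of $y'$ contains a $\pi$-optimal point $u$ with $\|u-x\|_\pi\le\|y'-\pi(x)\|_1$.*

*Proof.* Put $y=\pi(x)$. Since $\pi(\operatorname{dom}f)$ is a constant-parity jump system, induction and the triangle inequality reduce the claim to the case $\|y-y'\|_1=2$.

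Take any $x'\in\operatorname{dom}f$ with $\pi(x')=y'$, and apply Theorem 4. By (2) and parity, each $\pi(u_j)$ equals $y$ or $y'$. Let $I=\{j\mid\pi(u_j)=y'\}$. Applying $\pi$ to the equation in (3) gives $\sum_{j\in I}\lambda_j=1$. For $j\notin I$, optimality of $x$ gives $f(u_j)\ge f(x)$. Hence
$$f(x')\ge\sum_{j\in I}\lambda_jf(u_j).$$
So some point of the finite set $\{u\mid\pi(u)=y',\ \|u-x\|_\pi\le2\}$ is at least as good as $x'$. This set does not depend on $x'$, and therefore its best point is $\pi$-optimal. ∎

A finite infimum need not be attained, so we also need a version for points that are not optimal.

**Lemma 7.** *Let $x,x'\in\operatorname{dom}f$, and put $y=\pi(x)$, $y'=\pi(x')$, and $D=\|y-y'\|_1$. Assume that $e=f(x)-\tilde f(y)$ is finite. Then some $u$ satisfies*
$$\pi(u)=y',\qquad\|u-x\|_\pi\le D,\qquad f(u)\le f(x')+(1+nD)e.$$

*Proof.* For $\mu\ge0$, let $g_\mu$ be the restriction of $w\mapsto f(w)+\mu\|w-x\|_1$ to $[x,x']$. This function is M-convex. Let $m_0(\mu)$ and $m_1(\mu)$ be its minima on the fibers of $y$ and $y'$, respectively.

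Each $m_i$ is the minimum of finitely many affine functions of $\mu$. Apart from finitely many values of $\mu$, its derivative equals $\|w-x\|_1$ for any corresponding minimizer $w$. By Lemma 6 for $g_\mu$ and by (1), minimizers in the two fibers can be chosen at $\ell_1$-distance at most $2nD$. Thus the derivative of $m_1-m_0$ is at most $2nD$. Integration over $[0,e/2]$ yields
$$m_1(e/2)\le m_1(0)+m_0(e/2)-m_0(0)+nDe\le f(x')+e+nDe,$$
where we used $m_1(0)\le f(x')$, $m_0(e/2)\le f(x)$, and $m_0(0)\ge\tilde f(y)$.

Every $w\ne x$ in the fiber of $y$ has $\|w-x\|_1\ge2$, and so $g_{e/2}(w)\ge\tilde f(y)+e=f(x)$. Hence $x$ is $\pi$-optimal for $g_{e/2}$. Lemma 6 now provides $u$ in the fiber of $y'$ with $\|u-x\|_\pi\le D$ and $f(u)\le g_{e/2}(u)=m_1(e/2)$. ∎

**Theorem 8.** *Let $f$ be M-convex, and assume that $\tilde f(y_0)$ is finite for some $y_0$.*

(i) *The function $\tilde f$ never takes the value $-\infty$, and it is M-convex.*

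(ii) *If the infimum at $y_0$ is attained by $x_0$, there is a map $\sigma:\operatorname{dom}\tilde f\to\mathbf Z^V$ with $\sigma(y_0)=x_0$ such that, for all $y,y'\in\operatorname{dom}\tilde f$,*
$$\pi(\sigma(y))=y,\qquad f(\sigma(y))=\tilde f(y),\qquad\|\sigma(y)-\sigma(y')\|_\pi\le\|y-y'\|_1.$$

*Proof.* (i) Fix $x\in\operatorname{dom}f$ in the fiber of $y_0$, and fix $y'\in\pi(\operatorname{dom}f)$. As $x'$ ranges over the fiber of $y'$, the point $u$ in Lemma 7 stays in a finite set, while $e$ and $D$ are constant. Hence $f(x')$ is bounded below. Theorem 3 then gives M-convexity.

(ii) Choose positive numbers $\alpha_v,\beta_v$ $(v\in V)$ that are linearly independent over the rationals, and define
$$\psi(x)=\sum_{v\in V}\Bigl(\alpha_v\bigl(x(v)-x_0(v)\bigr)^++\beta_v\bigl(x(v)-x_0(v)\bigr)^-\Bigr).$$
The function $\psi$ is separable convex, is injective on $\mathbf Z^V$, and has finite sublevel sets. By Lemma 6, the fiber of each $y\in\operatorname{dom}\tilde f$ contains a $\pi$-optimal point. Let $\sigma(y)$ be the one with the smallest value of $\psi$. Then $\sigma(y_0)=x_0$.

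Given $y$ and $y'$, restrict $f+\varepsilon\psi$ to the finite box $[\sigma(y),\sigma(y')]$. For small $\varepsilon>0$, the points $\sigma(y)$ and $\sigma(y')$ are the unique minimizers of this M-convex function in their fibers. Lemma 6 gives the required inequality. ∎

The *convolution* of $f_1,\dots,f_k$ is
$$(f_1\square\cdots\square f_k)(y)=\inf\Bigl\{\sum_jf_j(x_j)\Bigm|\sum_jx_j=y\Bigr\}.$$

**Corollary 9.** *Let $f_1,\dots,f_k$ be M-convex functions on $\mathbf Z^V$.*

(i) *If their convolution is finite at one point, it is M-convex.*

(ii) *If the infimum is finite and attained at one point, optimal decompositions $y=\sum_jx_j^y$ can be chosen throughout the effective domain so that, for all $y,y'$ and all $v\in V$,*
$$\sum_j\bigl(x_j^y(v)-x_j^{y'}(v)\bigr)^+\le\|y-y'\|_1.$$

(iii) *A point $x\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ minimizes $f_1+f_2$ if and only if it does so on $\{u\mid\|u-x\|_\infty\le2\}$.*

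*Proof.* For (i) and (ii), apply Theorem 8 to the direct sum, with the $k$ copies of each $v$ forming a block. For (iii), apply Theorem 5 to $f_1(x_1)+f_2(-x_2)$ on the fiber of $\mathbf 0$. ∎

When $f_2$ is the indicator function of $x+2\mathbf Z^V$, part (iii) is Liu's criterion [12, Lemma 5.1].

## 5 Transformation by Networks

Let $G=(V,A;S,T)$ be a directed graph with disjoint sets $S$ of entrances and $T$ of exits. For $\delta\in\mathbf Z^A$ and $v\in V$, put
$$\begin{aligned}
\operatorname{out}_\delta(v)&=\sum_{a\text{ leaves }v}\delta(a)^++\sum_{a\text{ enters }v}\delta(a)^-,\\
\operatorname{in}_\delta(v)&=\sum_{a\text{ leaves }v}\delta(a)^-+\sum_{a\text{ enters }v}\delta(a)^+.
\end{aligned}$$
The boundary of $\delta$ is $\partial\delta=\operatorname{out}_\delta-\operatorname{in}_\delta$. The largest amount that $\delta$ sends through a vertex is
$$\|\delta\|_G=\max_{v\in V}\max\{\operatorname{in}_\delta(v),\operatorname{out}_\delta(v)\}.$$

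A *flow* is a vector $\xi\in\mathbf Z^A$ whose boundary vanishes outside $S\cup T$. Its *demand* is $-\partial\xi|_T$. Given a function $f$ on $\mathbf Z^S$ and arc costs $\phi_a$, its cost is
$$\Gamma(\xi)=f(\partial\xi|_S)+\sum_{a\in A}\phi_a(\xi(a)).$$
The *induced function* $f_G(y)$ is the infimum of the costs of the flows with demand $y$. A flow of finite cost is *optimal* if it attains this infimum for its own demand.

**Theorem 10.** *Let $f$ be M-convex and let every $\phi_a$ be convex. Assume that $f_G(y_0)$ is finite for at least one $y_0\in\mathbf Z^T$.*

(i) *The function $f_G$ never takes the value $-\infty$, and it is M-convex.*

(ii) *If $\xi_0$ is an optimal flow with demand $y_0$, there are optimal flows $\xi_y$ with demand $y$, one for each $y\in\operatorname{dom}f_G$, such that $\xi_{y_0}=\xi_0$ and*
$$\|\xi_y-\xi_{y'}\|_G\le\|y-y'\|_1\qquad(y,y'\in\operatorname{dom}f_G).$$

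(iii) *A flow $\xi$ of finite cost is optimal if and only if $\Gamma(\xi)\le\Gamma(\xi')$ for every flow $\xi'$ with the same demand and $\|\xi'-\xi\|_G\le2$.*

*Proof.* Give each arc $a$ two variables, one at its tail and one at its head. On these variables define a function with value $\phi_a(k)$ at $(-k,k)$ and $+\infty$ at all other points. It is M-convex by convexity of $\phi_a$. Let $F$ be the direct sum of $f$ and all these functions.

Partition the variables of $F$ by vertices. The block of $v$ consists of the arc ends at $v$, together with the variable $x(v)$ of $f$ if $v\in S$. At a point of $\operatorname{dom}F$ with arc values $\xi$, this block has sum $x(v)-\partial\xi(v)$, where $x(v)=0$ for $v\notin S$. Consequently, the flows of finite cost with demand $y$ correspond bijectively to the points of $\operatorname{dom}F$ whose block sums are $y$ on $T$ and zero elsewhere. The correspondence preserves costs. Thus $f_G$ is obtained from the aggregation of $F$ by fixing the coordinates outside $T$ at zero.

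Let two flows differ by $\delta$, and let $d$ be the difference of the corresponding points. On the arc ends at $v$, the positive and negative parts of $d$ sum to $\operatorname{in}_\delta(v)$ and $\operatorname{out}_\delta(v)$, respectively. For $v\in S$ there is one more entry, $\operatorname{out}_\delta(v)-\operatorname{in}_\delta(v)$, which raises the smaller sum to the larger. Therefore $\|d\|_\pi=\|\delta\|_G$.

Parts (i) and (ii) now follow from Theorem 8, and part (iii) from Theorem 5. ∎

In the situation of (ii), the exchange axiom holds at the level of flows. For $y,y'\in\operatorname{dom}f_G$ and any $(y,y')$-increment $s$, there is a $(y+s,y')$-increment $t$ with
$$\Gamma(\xi_y)+\Gamma(\xi_{y'})\ge\Gamma(\xi_{y+s+t})+\Gamma(\xi_{y'-s-t}),$$
and each of the two flows changes by at most two units through each vertex.

**Sharpness.** For (ii), take a directed path from one entrance to one exit, with zero arc costs, and let $f$ be the indicator function of $2\mathbf Z$. Every arc carries the demand, so the bound is attained at every vertex.

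For (iii), take one arc from an entrance $s_1$ to an entrance $s_2$, with zero cost, and an isolated exit. Let $f(x)=-x(s_1)$ on $\{0,2\}\times\{0,-2\}$. The only flows of finite cost have values $0$ and $2$, and the first is not optimal. So two cannot be replaced by one.

**Jump $\mathrm M^\natural$-convex functions.** A function is jump $\mathrm M^\natural$-convex exactly when it becomes M-convex after adjoining a 0–1 variable that records the parity of the component sum [16, Theorem 3.2]. Place this variable in a block of its own. Its value is determined by $y$, and it increases $\|y-y'\|_1$ by one precisely when that distance is odd. Hence Theorems 5, 8, and 10 hold with "jump $\mathrm M^\natural$-convex" in place of "M-convex", and with $\|y-y'\|_1$ rounded up to an even number.

**General jump systems.** Aggregation preserves arbitrary jump systems, but Theorem 8 does not extend even to linear functions on them. Use a single block of two variables. For $f(a,b)=-a$ on $\{0,1,3,5,\dots\}\times2\mathbf Z$, we have $\tilde f(0)=0$ and $\tilde f(1)=-\infty$. For $f(a,b)=a$ on $\{0,2,\dots,2k,2k+1\}\times2\mathbf Z$, the unique optima for $y=0$ and $y=1$ are $(0,0)$ and $(2k+1,-2k)$.

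## 6 Evaluation of Aggregation and Convolution

In this section $\operatorname{dom}f$ is finite and all blocks of $\pi$ are nonempty. We follow a scheme familiar from $b$-matching [17, Chapter 31]: solve a relaxation, and then repair its solution by a sensitivity theorem.

Consider the linear program
$$\min\Bigl\{\sum_{x\in\operatorname{dom}f}\lambda_xf(x)\Bigm|\sum_x\lambda_x\pi(x)=y,\ \sum_x\lambda_x=1,\ \lambda\ge0\Bigr\}.$$
If $\lambda$ is an optimal solution, we call $z=\sum_x\lambda_xx$ a *fractional optimum* for $y$.

**Lemma 11.** *Let $f$ be M-convex and let $z$ be a fractional optimum for $y\in\mathbf Z^n$. There is a $\pi$-optimal point $x$ with $\|x-z\|_\infty\le2$ and $\|\pi(x)-y\|_1\le n$. If $y\in\operatorname{dom}\tilde f$, the fiber of $y$ contains a $\pi$-optimal point within $\ell_\infty$-distance $n+2$ of $z$.*

*Proof.* We first show that any point in the convex hull of a finite constant-parity jump system is a convex combination of members that differ pairwise by at most two in each coordinate. Choose a representation minimizing $\sum_w\lambda_w\|w\|_2^2$. Suppose that two points in its support satisfy $w'(v)-w(v)\ge3$. Exchange them with $s=\chi_v$, and put $d=s+t$. Their sum is unchanged, and the sum of their squared norms falls by $2\langle d,w'-w-d\rangle>0$. This contradicts minimality.

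By complementary slackness, there is $q\in\mathbf R^n$ such that $z$ lies in the convex hull of the set $J$ of minimizers of $f(w)+\langle q,\pi(w)\rangle$. This set is a constant-parity jump system of $\pi$-optimal points. By the first paragraph, $z$ also lies in the convex hull of
$$J'=\{w\in J\mid\|w-z\|_\infty\le2\}.$$

Apply the first paragraph again, now to $y=\pi(z)$ and the system $\pi(J')$. We obtain a random point $Y\in\pi(J')$ with mean $y$ such that each coordinate ranges over an interval of length two. The mean absolute deviation of each coordinate is at most one, so $\mathbf E\|Y-y\|_1\le n$. This gives the required $x\in J'$. The last assertion follows from Lemma 6. ∎

Put $N_i=5$ if $|V_i|=2$ and $N_i=|V_i|^4$ otherwise, and let $N=\prod_iN_i$.

**Theorem 12.** *Let $f$ be an integer-valued M-convex function given by an evaluation oracle. Suppose that we know a point of $\operatorname{dom}f$ and an integer $L\ge2$ bounding $\|x\|_\infty$ and $|f(x)|$ on $\operatorname{dom}f$. For a given $y$, one can compute $\tilde f(y)$, together with a minimizer if the value is finite, in time $N$ times a polynomial in $|V|$, $\log L$, and the encoding length of $y$.*

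*In particular, the convolution of two such functions on $\mathbf Z^n$ can be evaluated in time $5^n$ times a polynomial.*

*Proof.* We use the theorem of Shioura and Tanaka [19]: an M-convex function with finite domain, given by an oracle and a feasible point, can be minimized in time polynomial in the dimension and the logarithm of the width of its domain.

*Step 1.* Let
$$P=\operatorname{conv}\{(x,\tau)\mid x\in\operatorname{dom}f,\ f(x)\le\tau\le L\}.$$
Minimizing $\langle p,x\rangle+c\tau$ over $P$ amounts to minimizing $cf(x)+\langle p,x\rangle$ if $c>0$, and to minimizing $\langle p,x\rangle$ over $\operatorname{dom}f$ if $c\le0$. Both are M-convex minimization problems. Optimization and separation are polynomially equivalent for well-described polyhedra [5, Theorem 6.4.9]. So we can minimize $\tau$ over $P\cap\{\pi(x)=y\}$ in polynomial time. If this set is empty, then $\tilde f(y)=+\infty$. Otherwise we obtain a fractional optimum $z$.

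*Step 2.* Let $B=\{x\in\mathbf Z^V\mid\|x-z\|_\infty\le n+2\}$, and let $f_B$ be the restriction of $f$ to $B$. By Lemma 11, $\operatorname{dom}f_B$ is nonempty and the aggregation of $f_B$ agrees with $\tilde f$ at $y$. Find a minimizer $x$ of $f_B$ by minimizing the M-convex function $f+(2L+1)\operatorname{dist}_1(\cdot,B)$, where $\operatorname{dist}_1$ is the $\ell_1$-distance. Then $x$ is $\pi$-optimal for $f_B$, and $\|\pi(x)-y\|_1\le(n+2)|V|$.

*Step 3.* While $\pi(x)\ne y$, choose a $(\pi(x),y)$-increment $s$. For each of the at most $n$ possible $(\pi(x)+s,y)$-increments $t$, list all $u$ with
$$\pi(u)=\pi(x)+s+t,\qquad\|u-x\|_\pi\le2.$$
If $\tilde f(y)$ is finite, the exchange axiom for $\pi(\operatorname{dom}f_B)$ and Lemma 6 show that the list meets $\operatorname{dom}f_B$. So we report $+\infty$ if it does not. Otherwise we replace $x$ by a listed point with the least value of $f_B$. By Lemma 6, this point is again $\pi$-optimal for $f_B$, and $\|\pi(x)-y\|_1$ has decreased by two.

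For fixed $t$, consider the restriction of $u-x$ to $V_i$. Its component sum $\delta$ is prescribed. If $\delta\ge0$, it is a sum of two unit vectors minus a sum of $2-\delta$ unit vectors, with cancellation allowed; the case $\delta<0$ is symmetric. There are thus at most $|V_i|^4$ possibilities. If $|V_i|=2$ there are at most five, since one entry determines the other. Step 3 therefore takes $O(n^2|V|N)$ evaluations in total.

The convolution of two functions is the aggregation of their direct sum along $n$ blocks of size two, for which $N=5^n$. ∎

When the arc costs are integer-valued and have given bounded domains, the theorem evaluates $f_G(y)$ in time $5^{|S|}$ times a polynomial. Indeed, $f_G(y)=\min_x\{f(x)+h(x)\}$, where $h(x)$ is the least transportation cost from supply $x$ to demand $y$. Unless it is identically $+\infty$, the function $h$ is M-convex [14]. A point of its domain is found by a feasible flow computation, and its values are computable in polynomial time [6].

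The following lower bound adapts the standard oracle argument for matroid parity [7, 13].

**Proposition 13.** *For $n\ge2$, every deterministic algorithm for the convolution problem of Theorem 12 makes at least $2^n$ oracle calls on some instance with $L=2$.*

*Proof.* Let $J_0$ consist of the points of $\{0,1,2\}^n$ with a positive even number of entries equal to one. We claim that $J=J_0\cup H$ is a constant-parity jump system for every $H\subseteq\{0,2\}^n$.

Let $x,x'\in J$, let $s$ be an $(x,x')$-increment, and put $w=x+s$. Every $(w,x')$-increment leads into $J_0$, unless $w$ has exactly one odd entry and the increment changes that entry. If there is no other increment, this one leads to $x'$. The claim follows.

The convolution of the indicator functions of $J$ and $\{0,-2\}^n$ is finite at $\mathbf 0$ exactly when $H\ne\emptyset$. On the instance $H=\emptyset$, the algorithm must therefore query every point of $\{0,2\}^n$. ∎

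## 7 Proof of Theorem 4

### 7.1 Two variables

The first lemma is closely related to Theorem 1. We give a direct proof.

**Lemma 14.** *Let $h$ be M-convex on $\mathbf Z^2$, and let $b$ and $b'=b+(k,-k)$ belong to $\operatorname{dom}h$, where $k\ge3$. Then some integer $j$ with $0<j<k$ satisfies*
$$h(b)+h(b')\ge h\bigl(b+(j,-j)\bigr)+h\bigl(b'-(j,-j)\bigr).$$

*Proof.* After a translation and a sign change, we may take $b=(0,0)$ and $b'=(k,k)$. Call $w$ *good* if $h(w)+h(b'-w)\le h(b)+h(b')$. If $w$ is good and $s$ is a $(w,b'-w)$-increment, then $w+s+t$ is good for some $(w+s,b'-w)$-increment $t$.

Suppose that no point $(j,j)$ with $0<j<k$ is good. Taking $w=(0,0)$ and $s=\chi_1$ shows that $(2,0)$ is good. Let $j$ be the largest integer with $0\le j\le(k-3)/2$ for which $w=(j+2,j)$ is good. Since
$$(b'-w)-w=(k-2j-4,\ k-2j),$$
we may take $s=\chi_2$. The possible values of $t$ are $-\chi_1$, $\chi_2$, and $\chi_1$.

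The first two give the good points $(j+1,j+1)$ and $(j+2,j+2)$, which are excluded because $j+2<k$. The third requires $k-2j\ge5$ and gives the good point $(j+3,j+1)$. This contradicts the choice of $j$. ∎

### 7.2 Two minimizers

**Lemma 15.** *Let $g$ be M-convex with finite effective domain, and let $x,u\in\operatorname{dom}g$ be distinct. Suppose that the minimizers of $g$ on $\{w\mid\pi(w)\in[\pi(x),\pi(u)]\}$ are exactly $x$ and $u$. Then*
$$\|\pi(u)-\pi(x)\|_1\le2,\qquad\|u-x\|_\pi\le2.$$

*Proof.* Put $y=\pi(x)$ and $y'=\pi(u)$. By Theorem 3, the restriction of $\tilde g$ to $[y,y']$ is M-convex. Its set of minimizers is $\{y,y'\}$, which must therefore be a constant-parity jump system. Hence $\|y-y'\|_1\in\{0,2\}$.

Let $\hat g(w,r)$ be the direct sum of $g(w)$ and the indicator function of $\{-y,-y'\}\subseteq\mathbf Z^n$. It is M-convex. Extend the partition by adding the variable $r(i)$ to the $i$th block. On the fiber of $\mathbf 0$, the function $\hat g$ has exactly two minimizers, namely $(x,-y)$ and $(u,-y')$.

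Fix $i$ and $U\subseteq V_i$. Divide the $i$th extended block into $U$ and its complement, and aggregate $\hat g$ along this finer partition. Fix the sums of the other $n-1$ blocks at zero. By Theorem 3, the result is an M-convex function $h(\alpha,\beta)$ of two variables, where $\alpha$ is the sum over $U$.

On the line $\alpha+\beta=0$, the minimum of $h$ is attained precisely at $\alpha=x(U)$ and $\alpha=u(U)$. If these numbers differed by three or more, Lemma 14 would produce a minimizer strictly between them. Thus $|x(U)-u(U)|\le2$. Since $i$ and $U$ were arbitrary, $\|u-x\|_\pi\le2$. ∎

### 7.3 The general case

*Proof of Theorem 4.* Define the finite set
$$Q=\{w\in\operatorname{dom}f\cap[x,x']\mid\pi(w)\in[\pi(x),\pi(x')]\},$$
and put $\gamma(w)=(w-x,\ f(w)-f(x))$ for $w\in Q$. Let $C\subseteq\mathbf R^V\times\mathbf R$ be the cone generated by these vectors and $(\mathbf 0,1)$.

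Let $c$ be the sign vector of $x'-x$. Then $\langle c,w-x\rangle=\|w-x\|_1$ on $Q$. For large $K$, the linear form $(d,\tau)\mapsto K\langle c,d\rangle+\tau$ is therefore positive on every nonzero generator. So $C$ is a pointed polyhedral cone. It is the sum of its extreme rays, and each extreme ray contains a nonzero generator.

Let $R$ be an extreme ray that does not contain $(\mathbf 0,1)$. Among the points $u\in Q\setminus\{x\}$ with $\gamma(u)\in R$, choose the one nearest to $x$. We show that $u$ satisfies (2).

There is a linear form that vanishes on $R$ and is positive on $C\setminus R$. It is positive at $(\mathbf 0,1)$, so we may write it as $(d,\tau)\mapsto\langle p,d\rangle+\tau$. For $w\in Q$ we obtain
$$f(w)+\langle p,w\rangle\ge f(x)+\langle p,x\rangle,$$
with equality exactly when $\gamma(w)\in R$. If equality holds and $w\in[x,u]$, then $w-x=\theta(u-x)$ with $0\le\theta\le1$. By the choice of $u$, this forces $w=x$ or $w=u$.

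Let $g$ be the restriction of $f+\langle p,\cdot\rangle$ to $[x,u]$. Every $w\in\operatorname{dom}g$ with $\pi(w)\in[\pi(x),\pi(u)]$ belongs to $Q$. Hence Lemma 15 applies to $g$, $x$, and $u$. Together with $u\in Q$, it gives (2).

Finally, $x'\in Q$, so $\gamma(x')\in C$. Expressing this vector along the extreme rays gives
$$\gamma(x')=\sum_j\lambda_j\gamma(u_j)+\lambda_0(\mathbf 0,1),$$
where $\lambda_0\ge0$, each $\lambda_j>0$, and each $u_j$ is chosen as above. The two components of this identity are the two assertions of (3). ∎
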